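# A short NP-hardness proof for minimizing the number of late jobs with normally distributed processing times

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-machine problem of minimizing the number of late jobs when the processing times are independent and normally distributed. A job counts as on time if it meets its due date with at least a given minimum success probability. Van den Akker and Hoogeveen proved that this problem is NP-hard even if all minimum success probabilities are equal. We give a shorter proof, in which one formula gives the processing time distributions of all jobs and the analysis comes down to the sign of $(x-A)(x-4A)$. The reduction uses integral data and only two distinct due dates. We present it for the success probability $\Phi(1)\approx 0.8413$, where $\Phi$ is the standard normal distribution function, and then extend it to every fixed rational success probability strictly between $1/2$ and $1$.

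**Keywords.** Scheduling, single machine, number of late jobs, stochastic processing times, minimum success probability, NP-hardness.

## 1 Introduction

A firm that receives more orders than it can finish in time must decide which ones to turn down. Suppose that it has one machine, available from time zero, and that each job $J_j$ has a processing time and a due date $d_j$. If the processing times are known, then the algorithm of Moore and Hodgson (Moore, 1968) finds a largest set of jobs that can all be on time in $O(n\log n)$ time, where $n$ is the number of jobs. If they are random, then the firm can instead promise each accepted customer a minimum probability of timely completion.

This model goes back to Balut (1973). Kise and Ibaraki (1983) gave a counterexample to Balut's algorithm and showed that his problem is NP-complete. Van den Akker and Hoogeveen (2004) identified distributions, such as gamma distributions with a common scale parameter, for which the problem reduces directly to the deterministic one; Trietsch and Baker (2008) generalized this to stochastically ordered processing times. For normal distributions, Van den Akker and Hoogeveen gave a pseudo-polynomial algorithm that covers equal minimum success probabilities, and they proved in their Theorem 4.1 that this case is NP-hard. That theorem is the subject of this paper.

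Their reduction from Partition uses a pair of jobs for each integer, a separate due date for each pair, and three large constants. It needs a separate argument, which applies Moore and Hodgson's algorithm to an auxiliary instance, to show that exactly one job of each pair is on time. It then needs two estimates of square roots. We keep their central idea: the mean is traded against the variance, and a last job with a large variance reverses the direction of this trade. We dispense with the pairs and the auxiliary instance, and we replace both estimates by one factorization. This is possible because the last job can be built in the same way as all the others, from one additional integer.

The construction closest in shape to ours is that of Goldberg and Shabtay (2026, Theorem 3), for the different model of budgeted uncertainty. They too start from Partition with equal cardinalities and use nominal processing times $M-a_j$ and two due dates. Their worst-case completion times contain no square root, and their theorem does not cover the normal distribution. We know the note of Kise and Ibaraki only from its abstract, so we cannot compare our reduction with theirs; our comparison is with the proof of Van den Akker and Hoogeveen.

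Section 2 states the on time condition, and Section 3 contains the complete proof of the theorem. Section 4 extends it to other success probabilities, and Section 5 closes with some remarks. The only complexity result needed in the proofs is the NP-completeness of Partition.

## 2 Normally distributed processing times

The processing time of $J_j$ is normally distributed with mean $p_j$ and variance $\sigma_j^2$, independently of the other jobs. A solution is a sequence of jobs, fixed in advance and executed from time zero without idle time. Jobs that are left out of the sequence count as late. Let $C_j$ be the completion time of $J_j$, and let $y$ be the common minimum success probability.

**Definition 2.1** A job $J_j$ in the sequence is *stochastically on time*, or *on time* for short, if $P[C_j\le d_j]\ge y$. Otherwise it is *late*.

Let $Q_j$ be the index set of $J_j$ and its predecessors, and put $z=\Phi^{-1}(y)$. Since $C_j$ is a sum of independent normal variables, $J_j$ is on time if and only if

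$$\sum_{i\in Q_j}p_i+z\sqrt{\sum_{i\in Q_j}\sigma_i^2}\;\le\; d_j. \tag{1}$$

## 3 NP-hardness

In this section we take $z=1$, as Van den Akker and Hoogeveen do. We write $a(Q)$ for $\sum_{j\in Q}a_j$ and reduce from the following problem.

**Equal-Cardinality Partition**
Given $2t$ positive integers $a_1,\dots,a_{2t}$ with sum $2A$, is there a set $Q\subseteq\{1,\dots,2t\}$ with $|Q|=t$ and $a(Q)=A$?

Without the condition on $|Q|$ this is Partition, which is NP-complete (Karp, 1972). The version above is NP-complete as well: given a Partition instance with $t$ integers, append $t$ zeros and add 1 to all $2t$ numbers.

Given an instance, put $a_0=3A$ and choose any integer $M>3A$, for example $M=4A$. We construct the $2t+1$ jobs of Table 1, whose data are positive integers computable in polynomial time.

| | $p_j$ | $\sigma_j^2$ | $d_j$ |
|---|---|---|---|
| $J_j$ $(j=1,\dots,2t)$ | $M-a_j$ | $9Aa_j$ | $tM+2A$ |
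| $J_0$ | $M-a_0$ | $9Aa_0$ | $(t+1)M+2A$ |

*Table 1: The scheduling instance*

We claim that $t+1$ jobs can be on time if and only if the answer to Equal-Cardinality Partition is 'yes'. In outline, the due dates forbid the sum of the integers of the first $t$ jobs, and of the first $t+1$ jobs, to lie strictly between $A$ and $4A$. Job $J_0$ must take this sum from one side of the gap to the other. As $a_0$ is exactly the width of the gap, the sum before $J_0$ must be exactly $A$.

For the formal proof, suppose that $J_j$ is in position $k$, and put $x=a(Q_j)$, so that $0\le x\le 5A$. Condition (1) becomes

$$kM+h(x)\le d_j,\qquad\text{where } h(x)=\sqrt{9Ax}-x. \tag{2}$$

On this range of $x$ we have

$$h(x)\ge 0, \tag{3}$$

$$h(x)\le 2A\iff x\le A\ \text{ or }\ x\ge 4A. \tag{4}$$

Here (3) holds because $x\le 9A$, and (4) holds because

$$(x+2A)^2-9Ax=(x-A)(x-4A).$$

First suppose that $|Q|=t$ and $a(Q)=A$. Execute the jobs of $Q$ in any order, followed by $J_0$. Each job of $Q$ has $k\le t$ and $x\le A$, and $J_0$ has $k=t+1$ and $x=4A$. By (2) and (4), these $t+1$ jobs are on time.

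Conversely, suppose that some sequence has at least $t+1$ on time jobs. By (2), (3), and $M>2A$, job $J_0$ is late in any position after $t+1$, and every other job is late in any position after $t$. Hence the first $t+1$ jobs are all on time, and the last of them is $J_0$. Let $Q$ be the index set of the first $t$ jobs; then $a(Q)\le 2A$. Applying (2) in positions $t$ and $t+1$ gives

$$h(a(Q))\le 2A\qquad\text{and}\qquad h(a(Q)+3A)\le 2A.$$

Now use (4). Since $a(Q)<4A$, the first inequality gives $a(Q)\le A$. Since $a(Q)+3A>A$, the second gives $a(Q)+3A\ge 4A$. Thus $a(Q)=A$, which proves the claim and the following theorem.

**Theorem 3.1** *Minimizing the number of late jobs on a single machine with independent, normally distributed processing times is NP-hard, even if all minimum success probabilities are equal to $\Phi(1)$, the means, variances, and due dates are positive integers, and all jobs but one have the same due date.*

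The hardness does not rely on an appreciable probability of negative processing times. The variances sum to $45A^2$, whatever $M$ is. By Chebyshev's inequality, the probability that some processing time is negative is therefore at most $45A^2/(M-3A)^2$. This is below any given $\varepsilon>0$ for a suitable $M$ with $O(\log A+\log(1/\varepsilon))$ bits.

## 4 Other minimum success probabilities

One may prefer a rational success probability, such as $0.95$ or the rounded value $0.8413$. The same reduction handles this after a rescaling of the variances.

**Theorem 4.1** *Theorem 3.1 remains true if $\Phi(1)$ is replaced by any fixed rational number $y$ with $1/2<y<1$.*

**Proof.** The number $z=\Phi^{-1}(y)$ is a positive constant. Take a rational number $\bar z$ with

$$z\le\bar z\le z\left(1+\frac1{36A}\right).$$

We show below that it can be found in polynomial time. In Table 1, replace the variances by $9Aa_j/\bar z^2$. Then (2) holds with

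$$h(x)=\sqrt{\lambda x}-x,\qquad\text{where }\ \lambda=9A(z/\bar z)^2\in\left[9A-\tfrac12,\;9A\right].$$

The proof in Section 3 uses only (2), (3), and (4), and only for integral $x$ with $0\le x\le 5A$. Property (3) holds because $\lambda\ge 5A$. The 'if' part of (4) holds because $\lambda\le 9A$. For the 'only if' part, let $x$ be an integer with $A<x<4A$. Then $x-A$ and $4A-x$ are positive integers with sum $3A$, so their product is at least $3A-1\ge 2A>x/2$. Hence

$$\lambda x-(x+2A)^2\;\ge\;(x-A)(4A-x)-x/2\;>\;0,$$

which means that $h(x)>2A$. The reduction is therefore correct. To obtain integral data, multiply the means and due dates by the numerator of $\bar z$ and the variances by its square; this does not affect (1).

It remains to find $\bar z$, which requires $z$ to $O(\log A)$ bits. On a fixed interval around $z$, the Taylor series of $\Phi$ yields $b$ correct bits in time polynomial in $b$, and $\Phi'$ is bounded below by a positive constant. Apply bisection, evaluating $\Phi$ at each midpoint with error at most $\delta$. If the computed value differs from $y$ by more than $\delta$, then we know which half contains $z$. Otherwise the midpoint is already within $O(\delta)$ of $z$. Taking $\delta$ to be a sufficiently small constant times $1/A$, we need $O(\log A)$ steps, after which we round upwards to get $\bar z$. ∎

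## 5 Concluding remarks

We have shown that NP-hardness follows from the shape of one function. The concave function $h$ exceeds the level $2A$ on the interval $(A,4A)$ only, and one job that bridges this interval turns two inequalities into an equation. In view of the pseudo-polynomial algorithm of Van den Akker and Hoogeveen, the hardness cannot be raised to strong NP-hardness unless P = NP.

The second due date cannot be spared either, unless P = NP. Let $z=1$, let the means and variances be positive integers, and suppose that all jobs have due date $d$. Then $k$ jobs can be on time if and only if the minimum of the left-hand side of (1) over all sets of $k$ jobs is at most $d$. This minimum can be found by a known parametric argument (Ishii et al., 1981; see also Neumann and Witt, 2021). If an optimal set has total variance $v$, then, by concavity of the square root, any $k$ jobs with the smallest values of $p_j+\theta\sigma_j^2$ are also optimal for $\theta=1/(2\sqrt v)$. As $\theta$ varies, the order of these values changes at most $\binom n2$ times, so only polynomially many sets have to be tested.
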